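# Sharp mean length bounds for the spline smoothing homotopy under the weak normal cone condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong, Yu and Zhao proved that the spline smoothing homotopy has a path whose limit points are KKT points of a nonconvex program. They assume $C^{2,1}$ data, a bounded feasible set with a strictly feasible point, positive independence of the active gradients and the weak normal cone condition. Under the same assumptions, in $n\ge2$ variables, we show that the path reaches an $\varepsilon$-KKT point within length $O(\varepsilon^{1-n})$ on average over starting points. Length is measured in the primal variables and the homotopy parameter. The constant depends on bounds for two derivatives of the data and on geometric margins, but not on the number of constraints or the smoothing parameter. After a random linear perturbation of the objective of size $\sigma$, the whole path has mean length $O(\sigma^{1-n})$ and almost surely converges to a single KKT point of the perturbed problem. For $C^{k,1}$ data, $k\ge2$, and a randomly shifted spline, the first bound becomes $O(\varepsilon^{-(n-1)/k})$, with a constant that may depend on the number of constraints. All three exponents are optimal in the worst case. Without the perturbation, convergence can fail even for $C^\infty$ data.

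**Keywords:** nonlinear programming; spline function; homotopy method; path length; coarea formula

**AMS Subject Classifications:** 90C30; 65H20; 90C60

## 1. Introduction

We study the problem

$$\min f(x)\quad\text{s.t.}\quad g_i(x)\le0,\quad i=1,\dots,m,\tag{1}$$

where $x\in R^n$ and $n\ge2$. Write $g=(g_1,\dots,g_m)$, $g_{\max}=\max_i g_i$, $\Omega=\{g_{\max}\le0\}$, $\Omega^0=\{g_{\max}<0\}$, $\partial\Omega=\Omega\setminus\Omega^0$ and $B(x)=\{i: g_i(x)=0\}$. A point $x\in\Omega$ is an *$\varepsilon$-KKT point* if some $y\in R^m_+$ satisfies

$$\Big|\nabla f(x)+\sum_i y_i\nabla g_i(x)\Big|\le\varepsilon,\qquad \sum_i y_i|g_i(x)|\le\varepsilon.\tag{2}$$

For $\varepsilon=0$ this is the KKT system.

Probability-one homotopies go back to Chow, Mallet-Paret and Yorke [1]; see Watson [2] for their use in optimization. Feng, Lin and Yu [3] obtained an interior path to a KKT point of (1) under the normal cone condition. Other cone conditions and shifted constraints were treated in [4,5]. For large $m$, Yu, Feng and Zhang [6] replaced the constraints by one aggregate constraint, and Zhou and Yu [7] flattened the aggregate function to reduce its cost. Dong, Yu and Zhao [8] used the cubic spline of [9] instead, which gave the spline smoothing homotopy (SSH).

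Their main result [8, Theorem 4.5] says that, for a suitable smoothing parameter and almost every starting point, a bounded path exists and its limit points are KKT points. To our knowledge, neither it nor the other theorems for this family of homotopies bound the length of the path or show that it converges.

Related questions have been studied in other settings. Renegar [10] developed an average case theory of piecewise-linear path following, and Yomdin [11] proved quantitative Sard theorems for maps with bounded derivatives. Attias et al. [12] bound expected homotopy path lengths for randomly perturbed fixed point problems, in the spirit of smoothed analysis [13]. Basu and Mohammad-Nezhad [14] study the convergence of barrier paths for polynomial data. The SSH presents a different difficulty. Its derivatives blow up as the homotopy parameter $t$ tends to zero, at a rate depending on $m$, and the active gradients may be linearly dependent.

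In this paper we keep assumptions (A1)–(A4) of [8], recalled in Section 4, and strengthen the conclusion. Theorem 4.6 gives the following results.

- There is an explicit range of smoothing parameters in which every point of the path at level $t$ is an $O(t)$-KKT point. The mean length down to $t=\varepsilon$ is $O(\varepsilon^{1-n})$, uniformly in $m$ when the derivative bounds and geometric margins are fixed.
- After a random linear perturbation of $f$ of size $\sigma$, the mean total length is $O(\sigma^{1-n})$, with the same uniformity. The primal path then converges almost surely, with no assumption of analyticity, linear independence or strict complementarity.
- For $C^{k,1}$ data and fixed $m$, the exponent $n-1$ drops to $3(n-1)/(k+2)$. It drops to $(n-1)/k$ if the spline is shifted at random.

The exponents $n-1$ and $(n-1)/k$ cannot be improved. The uniformity in $m$ rests on the joint convexity of the spline in its arguments and its smoothing parameter. This turns integrals of Jacobian minors into volumes of thin boundary layers.

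Section 2 collects the measure-theoretic tools, and Section 3 establishes the properties of the spline. Section 4 proves the main theorem. Section 5 contains the lower bounds, a nonconvergent path and some remarks.

## 2. Sard theorem, coarea formula and two Jacobian estimates

We write $\mathbb B_r$ for the closed ball of radius $r$ about $0$, and $\mathcal H^1$ for length. The submatrix of $P$ with rows $I$ and columns $J$ is $P_{IJ}$. For a map $F$, put $JF=\det(DF\,DF^T)^{1/2}$. The class $C^{k,1}$ consists of the maps with locally Lipschitz $k$th derivatives.

**Theorem 2.1** (Bates [15]; coarea formula [16, 3.2.12]). *Let $O\subset R^N$ be open and $F\in C^{1,1}(O,R^{N-1})$. Almost every $\zeta$ is a regular value of $F$, and for every Borel function $u\ge0$,*

$$\int_{R^{N-1}}\int_{F^{-1}(\zeta)}u\,d\mathcal H^1\,d\zeta=\int_O u\,JF.$$

The next lemma is the classical volume estimate for monotone maps; compare [17].

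**Lemma 2.2.** *Let $F$ be a $C^1$ map from an open subset of $R^N$ to $R^N$. Suppose that on a Borel set $E$ the map $F$ is strictly monotone and $P=DF$ is symmetric positive semidefinite. Then:*

(a) *$\int_E\det P_{II}=\int\operatorname{vol}F_I(E_z)\,dz$, where $E_z$ is the slice of $E$ on which the coordinates outside $I$ equal $z$;*

(b) *$|\det P_{IJ}|^2\le\det P_{II}\det P_{JJ}$ whenever $|I|=|J|$;*

(c) *where $P\succeq\mathrm{Id}$, we have $1\le\det P_{II}\le\det P_{JJ}$ for $I\subset J$.*

*Proof.* Strict monotonicity makes $F_I$ injective on each slice, so (a) follows from the area formula and Fubini's theorem. For (b), write $P$ as a Gram matrix and apply the Cauchy–Binet and Cauchy–Schwarz inequalities. For (c), note that the Schur complements of a matrix $\succeq\mathrm{Id}$ are again $\succeq\mathrm{Id}$. □

The following lemma is a form of Yomdin's method [11].

**Lemma 2.3.** *Let $\varphi$ belong to a fixed semialgebraic family of $C^1$ maps defined on open subsets of $R^N$. Let $W$ be a Borel subset of its domain, and let $\Xi$ be a $C^{1,1}$ map into $R^{N-1}$ defined near $W$. Suppose that on $W$*

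$$|\varphi|\le C_1,\qquad d\Xi_i=\sum_j b_{ij}\,d\varphi_j,\qquad |b_{ij}|\le C_1.$$

*Then, for each $j$,*

$$\int_{R^{N-1}}\int_{W\cap\Xi^{-1}(\zeta)}|d\varphi_j|\,d\zeta\le C_2,$$

*where $C_2$ depends only on $C_1$ and the family.*

*Proof.* By Theorem 2.1 the left side equals $\int_W|\det D(\varphi_j,\Xi)|$. This is at most a constant times $\sum_{|J|=N}\int_W|\det D\varphi_J|$.

The number of connected components of the fibres of $\varphi_J$ is bounded uniformly over the family [18, Section 9.3]. A point where $\det D\varphi_J\ne0$ is isolated in its fibre. Since $\varphi_J(W)\subset\mathbb B_{C_1}$, the area formula bounds each integral. □

## 3. Convexity of the cubic spline

For $z\in R^m$, let $z_{(1)}\ge\dots\ge z_{(m)}$ be its ordered entries, and put $d_l=\sum_{j\le l}(z_{(j)}-z_{(l+1)})$. The $d_l$ are nonnegative and nondecreasing in $l$. Hence the spline of [8,9] can be written as

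$$s(z;\tau)=z_{(1)}+\sum_{l=1}^{m-1}\frac{(\tau-d_l)_+^3}{3l(l+1)\tau^2},\qquad\tau>0.\tag{3}$$

It is of class $C^2$ in $z$ [9]. Its $z$-gradient has nonnegative entries with sum one [8, Proposition 3.3].

For $0<\theta\le1/8$ and a *shift* $\beta\in[0,1]^m$, define

$$S(z,t)=s(z+\theta t\beta;\theta t),\qquad \hat g(x,t)=S(g(x),t).$$

The choice $\beta=0$ gives the smoothing used in [8].

**Proposition 3.1.** *Put $\alpha=\nabla_zS$. On $R^m\times(0,\infty)$ the following hold.*

(a) *$S$ is jointly convex and of class $C^{2,1}$.*

(b) *$\alpha\ge0$, $\sum_i\alpha_i=1$ and $0\le\partial_tS\le1$.*

(c) *$\max_i z_i\le S\le\max_i z_i+2\theta t$, and $\alpha_i>0$ implies $z_i\ge S-4\theta t$.*

(d) *$|D^jS|\le C(m,\theta)t^{1-j}$ for $j=1,2$, and almost everywhere for $j=3$.*

*Proof.* Since $s(z;\tau)=\tau s(z/\tau;1)$, the function $s$ is jointly $C^2$. Fix an ordering of the entries of $z$, so that each $d_l$ is linear. The function

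$$(\tau-d)_+^3/\tau^2=\tau(1-d/\tau)_+^3$$

is the perspective of a convex function, and so is convex. The Hessian of $s$ is therefore positive semidefinite on a dense set, and by continuity everywhere. For $d\ge0$, the derivatives of this function of order $j=1,2,3$ are $O(\tau^{1-j})$. This proves (a) and (d).

The $\tau$-derivative of the same function is $3u^2-2u^3\in[0,1]$, where $u=(1-d/\tau)_+$. Hence $0\le\partial_\tau s\le1/3$, and $0\le\partial_tS\le4\theta/3$. This proves (b).

By (3), $z_{(1)}\le s\le z_{(1)}+\tau/3$. If $z_{(j)}\le z_{(1)}-\tau$, then $d_l\ge\tau$ for all $l\ge j-1$. These are the only terms that contain $z_{(j)}$, so the corresponding partial derivative vanishes. Applying both facts to $z+\theta t\beta$ gives (c). □

**Proposition 3.2.** *Let $\psi(z,t)$ be a convex $C^2$ function on an open convex set, nondecreasing in each $z_i$. Put $\Psi(x,t)=\psi(g(x),t)$ and $\chi(x,t)=\sum_i\partial_{z_i}\psi(g(x),t)$. Let $X=(x,t)$ and $X'=(x',t')$ lie in the domain of $\Psi$, and suppose that $\|\nabla^2g_i\|\le L$ on the segment $[x,x']$ for all $i$. Then*

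$$\langle\nabla\Psi(X)-\nabla\Psi(X'),X-X'\rangle\ge-\tfrac L2\big(\chi(X)+\chi(X')\big)|x-x'|^2.$$

*Proof.* Convexity of $\psi$, the signs of $\partial_{z_i}\psi$ and Taylor's formula for $g_i$ give

$$\Psi(X')\ge\Psi(X)+\langle\nabla\Psi(X),X'-X\rangle-\tfrac L2\chi(X)|x-x'|^2.$$

Interchange $X$ and $X'$ and add the two inequalities. □

## 4. Spline smoothing homotopy and the length of its path

Throughout this section we make the assumptions of [8].

- **(A1)** $f,g\in C^{2,1}$.
- **(A2)** $\Omega^0\neq\emptyset$ and $\Omega$ is bounded.
- **(A3)** For $x\in\partial\Omega$, no convex combination of $\{\nabla g_i(x):i\in B(x)\}$ vanishes.
- **(A4)** There is a closed set $\hat\Omega\subset\Omega^0$ with nonempty interior such that $x+\sum_{i\in B(x)}\lambda_i\nabla g_i(x)\notin\hat\Omega$ whenever $x\in\partial\Omega$, $\lambda_i\ge0$ and $\sum_i\lambda_i>0$.

Fix an open ball $U$ of radius $r$ with $\overline U\subset\hat\Omega$. Choose $R\ge1$ with $\Omega\subset\mathbb B_R$. Choose $L$ that bounds $1+|\nabla f|$, $\|\nabla^2f\|$, $|\nabla g_i|$ and $\|\nabla^2g_i\|$ on $\mathbb B_{R+1}$, for all $i$.

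**Proposition 4.1.** *There is $\kappa\in(0,1]$, independent of $f$, with the following property. Put $G(x)=\operatorname{conv}\{\nabla g_i(x):g_i(x)\ge-\kappa\}$. For all $a\in U$, $x\in\Omega$, $v\in G(x)$ and $\mu\ge0$,*

$$g_{\max}(a)\le-\kappa,\qquad|v|\ge\kappa,\qquad|x-a+\mu v|\ge\kappa.\tag{4}$$

*Proof.* Each inequality is preserved when $\kappa$ decreases. The first holds for small $\kappa$ because $\overline U\subset\Omega^0$.

If the second failed along a sequence $\kappa\to0$, a subsequential limit would contradict (A3). If the third failed along such a sequence, the numbers $\mu$ would be bounded by the second. In the limit we would have $x+\mu v\in\overline U$, with $x\in\partial\Omega$ and $v$ a convex combination of active gradients. Here $\mu>0$, since $x\notin\Omega^0$. This contradicts (A4). □

Fix such a $\kappa$, a number $c>0$ and $\theta\in(0,\kappa/8]$. From now on, $C$ and the constants implicit in $\lesssim$ and $O(1)$ depend only on

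$$n,\ R,\ L,\ \kappa,\ r,\ c,\tag{5}$$

unless stated otherwise.

**Proposition 4.2.** *Let $\Omega_\rho=\{x\in\Omega:g_{\max}(x)\ge-\rho\}$. For $\rho>0$, the $\rho$-neighbourhood of $\Omega_\rho$ has volume at most $C\rho(1+\rho)^{n-1}$. In particular, $\int_{\Omega^0}|g_{\max}|^{-1/2}\le C$.*

*Proof.* Put $h=\kappa/(4L)$. The volume bound is immediate for $\rho>h/2$. For $\rho\le h/2$, the neighbourhood is covered by at most $C$ balls of radius $h$ with centres in $\Omega_\rho$.

Let $\bar x$ be one of the centres. By (4) and separation, there is a unit vector $e$ with $\langle\nabla g_i(\bar x),e\rangle\ge\kappa$ whenever $g_i(\bar x)\ge-\kappa$. On the ball, these constraints increase in direction $e$ at rate at least $\kappa/2$. The other constraints stay below $-3\kappa/4$, while $g_{\max}\ge-\kappa/2$. So $g_{\max}$ itself increases at rate at least $\kappa/2$ in direction $e$.

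On the neighbourhood we have $|g_{\max}|\le(L+1)\rho$. Within the ball, each line parallel to $e$ therefore meets the neighbourhood in length $O(\rho)$. Fubini's theorem gives the volume bound. The integral bound follows by summing over the dyadic values of $|g_{\max}|$. □

For a starting point $a\in U$, Proposition 3.1(c) gives $\hat g(a,1)\le-3\kappa/4$. Put $\lambda^{(0)}=c/|\hat g(a,1)|$. The SSH equation is

$$\begin{pmatrix}(1-t)\big(\nabla f(x)+\lambda\nabla_x\hat g(x,t)\big)+t(x-a)\\ \lambda\hat g(x,t)-t\lambda^{(0)}\hat g(a,1)\end{pmatrix}=0,\qquad\lambda\ge0,\quad 0<t\le1.\tag{6}$$

For $\beta=0$ this is equation (10) of [8]. On the open set $\mathcal D=\{(x,t):t>0,\ \hat g(x,t)<0\}$, which lies in $\Omega^0\times(0,\infty)$, define

$$\lambda=\frac{ct}{|\hat g|},\qquad p=\nabla f+\lambda\nabla_x\hat g,\qquad A=x+\frac{1-t}{t}\,p,\qquad\eta=\frac t{1-t}\quad(t<1).$$

Then (6) is equivalent to $A(x,t)=a$. Put

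$$\Lambda=\max\{2c/\kappa,\ L(1+2R/\kappa)/\kappa\},\qquad C_0=4R+2L(1+\Lambda).$$

**Proposition 4.3.** (a) *If $t\le1$ and $A(x,t)\in U$, then $\lambda\le\Lambda$, $|p|\le C_0t$, and $x$ is a $Ct$-KKT point with multiplier $y=\lambda\alpha$.*

(b) *For almost every $a\in U$, the component of the solution set of (6) through $(a,\lambda^{(0)},1)$ is a bounded half-open $C^1$ arc along which $t\to0$.*

*Proof.* (a) Let $a=A(x,t)$. If $\hat g<-\kappa/2$, then $\lambda\le2c/\kappa$.

Otherwise $t<1$, because $A(x,1)=x$. Proposition 3.1(c) gives $\nabla_x\hat g\in G(x)$. We have

$$x-a+\eta^{-1}\lambda\nabla_x\hat g=-\eta^{-1}\nabla f,$$

so (4) gives $\eta\le L/\kappa$. Using (4) again, $\kappa\lambda\le|\nabla f|+\eta|x-a|\le L+2RL/\kappa$. Thus $\lambda\le\Lambda$ in both cases.

For $t\le1/2$ we have $|p|=\eta|x-a|\le4Rt$. For $t>1/2$ we have $|p|\le L(1+\Lambda)\le C_0t$. Finally, Proposition 3.1(c) gives $\sum_iy_i|g_i|\le\lambda(|\hat g|+t)\le(c+\Lambda)t$.

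(b) The map $A$ is $C^{1,1}$, so almost every $a$ is a regular value by Theorem 2.1. Since $A(x,1)=x$, the set $A^{-1}(a)\cap\{t\le1\}$ is a one-dimensional manifold whose only boundary point is $(a,1)$. The component of that point is therefore a half-open arc.

By (a), $\hat g\le-ct/\Lambda$ on this set, so its intersection with $\{t\ge\varepsilon\}$ is compact for every $\varepsilon>0$. The arc eventually leaves each of these compact sets. □

The next proposition is the main estimate. Let $M(x,t)$ be the sum of the absolute values of all minors of the $n\times(n+1)$ matrix $Dp$, counting the empty minor as $1$.

**Proposition 4.4.** *Let $0<T\le1/2$ and $T\le\omega\le1$, and put*

$$Z=\{(x,t)\in\mathcal D:\ T\le t\le2T,\ \lambda\le\Lambda,\ |p|\le2C_0\omega\}.$$

*Then $\int_ZM\lesssim\omega^{3/4}T^{1/4}$.*

*Proof.* Write $[n]=\{1,\dots,n\}$; the index $n+1$ refers to $t$. On $Z$,

$$|g_{\max}(x)|\le|\hat g|+t\le(1+\Lambda/c)|\hat g|.\tag{7}$$

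We split $Z$ at $\lambda=T^{1/2}$.

*Step 1: the part where $\lambda>T^{1/2}$.* The function $\psi=ct\log(ct/(-S))$ is convex on $\{S<0\}$. Indeed, $ct\log(ct/u)$ is jointly convex and nonincreasing in $u$, and $-S$ is concave. In Proposition 3.2 this choice gives $\chi=\lambda$, $\nabla_x\Psi=\lambda\nabla_x\hat g$ and

$$q:=\partial_t\Psi=c\log\lambda+c+\lambda\,\partial_t\hat g.$$

Put $K=L(\Lambda+1)+1$ and $F=(p+Kx,\ q+t)$. By Proposition 3.2, $F$ is strictly monotone on $Z$. Letting $X'\to X$ in that proposition shows that the symmetric matrix $P=DF$ satisfies $P\succeq\mathrm{Id}$ on $Z$.

The matrix $Dp$ differs from the first $n$ rows of $P$ by $O(1)$. Expanding the minors and using Lemma 2.2(b),(c), we get

$$M\lesssim\big(\det P_{[n][n]}\,\det P\big)^{1/2}.$$

Consider the layers $Z_\mu=Z\cap\{\mu<\lambda\le2\mu\}$, where $\mu=2^iT^{1/2}<\Lambda$ and $i=0,1,\dots$. There are $O(\log(2/T))$ of them. On $Z_\mu$, (7) gives $|g_{\max}(x)|\lesssim T/\mu$.

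Hence $x+p/K$ lies in the $\rho$-neighbourhood of $\Omega_\rho$, with $\rho=C(T/\mu+\omega)\lesssim1$. Also, $q+t$ ranges over an interval of length $O(1)$ on $Z_\mu$. Lemma 2.2(a) and Proposition 4.2 give

$$\int_{Z_\mu}\det P_{[n][n]}\lesssim T\rho,\qquad\int_{Z_\mu}\det P\lesssim\rho.$$

By the Cauchy–Schwarz inequality, $\int_{Z_\mu}M\lesssim T^{1/2}(T/\mu+\omega)$. Summing over the layers,

$$\int_{Z\cap\{\lambda>T^{1/2}\}}M\lesssim T+\omega T^{1/2}\log(2/T).\tag{8}$$

*Step 2: the part where $\lambda\le T^{1/2}$.* Put

$$E=\{(x,t)\in\mathcal D:T\le t\le2T,\ \lambda\le T^{1/2}\},\qquad v=\frac{c\nabla_x\hat g}{|\hat g|}.$$

Then $p=\nabla f+tv$, and $|v|\le LT^{-1/2}$ on $E$.

Apply Proposition 3.2 to $\psi=-cT\log(-S)$, for which $\chi=\lambda T/t\le T^{1/2}$ on $E$. It shows that

$$\tilde F=\Big(Tv+2LT^{1/2}x,\ \ \frac Tt\lambda\,\partial_t\hat g+t\Big)$$

is strictly monotone on $E$, and that $Q=D\tilde F$ is symmetric positive semidefinite there. Every component of $\tilde F$ is $O(T^{1/2})$ on $E$.

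By Lemma 2.2(a), for $|I|=j\ge1$, the integral $\int_E\det Q_{II}$ is $O(T^{1+j/2})$ if $I\subset[n]$, and $O(T^{j/2})$ otherwise. Lemma 2.2(b) then gives, for $I\subset[n]$ and $|I|=|J|\ge1$,

$$\int_E|\det Q_{IJ}|\lesssim\begin{cases}T^{3/2},&J\subset[n],\\ T,&n+1\in J.\end{cases}\tag{9}$$

Let $Q'$ consist of the first $n$ rows of $Q$. Then

$$Dp=\frac tT\,Q'+O(1)+[\,0\ \ v\,].$$

When a minor of $Dp$ is expanded, each term contains at most one entry of $v$. If it contains one, the accompanying minor of $Q'$ avoids the last column. Therefore

$$M\lesssim1+|v|+T^{-1/2}\sum_{J\subset[n]}|\det Q_{IJ}|+\sum_{J\ni n+1}|\det Q_{IJ}|,$$

where the sums run over $I\subset[n]$ with $|I|=|J|\ge1$. Since $\operatorname{vol}E\lesssim T$, (9) yields

$$\int_{Z\cap E}M\lesssim T+\int_{Z\cap E}|v|.\tag{10}$$

*Step 3: the integral of $|v|$.* Fix $x$. The slice $E_x$ is an interval, because $\hat g$ and $\lambda$ are nondecreasing in $t$. Put $b(x)=T\int_{E_x}|\partial_tv|\,dt$. The vector $T\partial_tv$ is the last column of $Q'$, so $\int b\,dx\lesssim T$ by (9).

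For $t_1<t_2$ in $(Z\cap E)_x$ and any $t\in E_x$,

$$(t_2-t_1)v(t)=p(t_2)-p(t_1)-t_2\big(v(t_2)-v(t)\big)+t_1\big(v(t_1)-v(t)\big).$$

The right side has norm at most $4C_0\omega+4b(x)$. Hence $\int_{(Z\cap E)_x}|v|\,dt\lesssim\omega+b(x)$.

By (7), the same integral is $O(T/|g_{\max}(x)|)$. Combining the two bounds, it is

$$O\Big(\big(\omega T/|g_{\max}(x)|\big)^{1/2}+b(x)\Big).$$

Integrating in $x$ and using Proposition 4.2, we obtain $\int_{Z\cap E}|v|\lesssim(\omega T)^{1/2}+T$.

Together with (8), (10) and $T\le\omega\le1$, this proves the proposition. □

Let $\ell_T$ be the length of $A^{-1}(a)\cap\{T\le t\le2T\}$. We write $\mathbb E_a$ for the mean over $a\in U$, and $\mathbb E_{a,\beta}$ for the mean over $U\times[0,1]^m$.

**Proposition 4.5.** *Let $0<T\le1/2$.*

(a) *For every $\beta$, $\mathbb E_a\ell_T\le CT^{1-n}$.*

(b) *If $f,g\in C^{k,1}$ with $k\ge2$, then $\mathbb E_{a,\beta}\ell_T\le C'T^{-(n-1)/k}$.*

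(c) *Under the same hypothesis, $\mathbb E_a\ell_T\le C'T^{-3(n-1)/(k+2)}$ for every $\beta$.*

*Here $C'$ depends on (5), on $m,\theta,k$, and on the $C^{k,1}$ norms of the data on $\mathbb B_{R+1}$.*

*Proof.* (a) By Proposition 4.3, the set $A^{-1}(U)\cap\{T\le t\le2T\}$ lies in the set $Z$ with $\omega=T$. On it,

$$t\,DA=(1-t)Dp+[\,t\,\mathrm{Id}\ \ -p/t\,]=(1-t)Dp+O(1).$$

Thus $JA\lesssim T^{-n}M$. Theorem 2.1 and Proposition 4.4 give (a).

In the rest of the proof, implicit constants may depend on the same quantities as $C'$. Given $\delta\in[T,1]$, cover $\Omega$ by $O(\delta^{-n})$ sets $\Delta$, each the intersection of $\mathbb B_R$ with a cube of side $\delta$. Fix $\bar x\in\Delta$. A tilde will indicate that $f$ and the $g_i$ have been replaced by their Taylor polynomials of degree $k$ at $\bar x$. The remainders $e_0=f-\tilde f$ and $e_i=g_i-\tilde g_i$ satisfy

$$|D^je_i|\lesssim\delta^{k+1-j}\quad\text{on }\Delta,\qquad j=0,1,2.\tag{11}$$

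It suffices to show that each $\Delta$ contributes $O(\delta)$ to the mean length, for $\delta=T^{1/k}$ in (b) and $\delta=T^{3/(k+2)}$ in (c).

(b) Introduce the variable $u=g(x)/(\theta t)+\beta$. By homogeneity of $s$,

$$\lambda\alpha=Y(u):=\frac{c\,\nabla s(u;1)}{-\theta\,s(u;1)}.$$

On $\{t>0,\ s(u;1)<0\}$, define the $C^{1,1}$ map

$$\Xi(x,t,u)=\Big(x+\frac{1-t}t\Big(\nabla f+\sum_iY_i(u)\nabla g_i\Big),\ \ u-\frac{g(x)}{\theta t}\Big).$$

The fibre $\Xi^{-1}(a,\beta)$ projects bijectively onto the set $A^{-1}(a)$ for the shift $\beta$. Let $W$ be the set where $x\in\Delta$, $T\le t\le2T$ and $\Xi\in U\times[0,1]^m$. On $W$ we have $|Y|\le\Lambda$, by Proposition 4.3. Moreover,

$$\Xi-\tilde\Xi=\Big(\frac{1-t}t\Big(\nabla e_0+\sum_iY_i\nabla e_i\Big),\ \ -\frac{(e_1,\dots,e_m)}{\theta t}\Big).$$

By (11) and $\delta^k=T$, this difference is bounded on $W$. Its differential is a combination of $dx_i/\delta$, $dt/T$ and $dY_i$ with bounded coefficients. Lemma 2.3 therefore applies with

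$$\varphi=\big((x-\bar x)/\delta,\ t/T,\ Y,\ \tilde\Xi\big).$$

These maps form a semialgebraic family, parametrized by $\bar x$, $\delta$, $T$ and the Taylor coefficients. The mean variation of each $x_i$ along the fibres in $W$ is thus $O(\delta)$, and that of $t$ is $O(T)$. This proves (b).

(c) By (a), we may assume that $T$ is small. Let $W$ be the set where $x\in\Delta$, $T\le t\le2T$ and $A\in U$. Put $y(z,t)=ct\nabla_zS/(-S)$. Where $-S\ge ct/(2\Lambda)$, Proposition 3.1(d) shows that $y=O(1)$, $Dy=O(t^{-1})$, and $Dy$ is locally Lipschitz with constant $O(t^{-2})$.

On $W$ we have $-S(g(x),t)\ge ct/\Lambda$ and $|g-\tilde g|\lesssim T^3/\delta\le T^2$. For small $T$, the segment from $g(x)$ to $\tilde g(x)$ therefore stays in the region just described. Writing $y=y(g(x),t)$ and $\tilde y=y(\tilde g(x),t)$, we obtain

$$|y-\tilde y|\lesssim T^2/\delta,\qquad|D(y-\tilde y)|\lesssim\delta^{k+1}/T^2+\delta^k/T\lesssim T/\delta.$$

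Now

$$p-\tilde p=\nabla e_0+\sum_iy_i\nabla e_i+\sum_i(y_i-\tilde y_i)\nabla\tilde g_i.$$

Using (11) and $\delta^{k+2}=T^3$, we get $|p-\tilde p|\lesssim T$ and $|D(p-\tilde p)|\lesssim T/\delta$. Consequently,

$$|A-\tilde A|\lesssim1,\qquad|D_x(A-\tilde A)|\lesssim1/\delta,\qquad|\partial_t(A-\tilde A)|\lesssim1/T.$$

Apply Lemma 2.3 with $\Xi=A$ and $\varphi=((x-\bar x)/\delta,\ t/T,\ \tilde A)$, and conclude as in (b). □

We can now state the main theorem. For $0\le\varepsilon\le1$, let

$$\ell(\varepsilon)=\mathcal H^1\{(x,t)\in\mathcal D:\ \varepsilon\le t\le1,\ A(x,t)=a\}.$$

This counts all components of the solution set. In particular, it bounds the $(x,t)$-length of the path from its start until it first reaches $t=\varepsilon$.

**Theorem 4.6.** *Let $n\ge2$ and let (A1)–(A4) hold. Let $0<\theta\le\kappa/8$, $c>0$ and $\beta\in[0,1]^m$. There is a constant $C$, depending only on (5) and not on $m$, $\theta$ or $\beta$, for which the following statements hold.*

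(a) *For almost every $a\in U$, equation (6) determines a bounded $C^1$ path from $(a,\lambda^{(0)},1)$ along which $t\to0$. At each of its points, $x$ is a $Ct$-KKT point of (1). Every limit point of $x$ is a KKT point.*

(b) *For $0<\varepsilon\le1$,*

$$\mathbb E_a\,\ell(\varepsilon)\le C\varepsilon^{1-n}.$$

(c) *Replace $f$ by $f_\xi=f-\langle\xi,\cdot\rangle$, where $\xi$ is uniform in $\mathbb B_\sigma$, independent of $a$, and $0<\sigma\le1/2$. Then*

$$\mathbb E_{a,\xi}\,\ell(0)\le C\sigma^{1-n}.$$

*Moreover, for almost every $(a,\xi)\in U\times R^n$, the path has finite $(x,t)$-length and $x$ converges to a single KKT point of the problem with objective $f_\xi$.*

(d) *If $f,g\in C^{k,1}$ with $k\ge2$, then for $0<\varepsilon\le1$,*

$$\mathbb E_a\,\ell(\varepsilon)\le C'\varepsilon^{-3(n-1)/(k+2)},\qquad\mathbb E_{a,\beta}\,\ell(\varepsilon)\le C'\varepsilon^{-(n-1)/k}.$$

*The second mean is also taken over the shift. The constant $C'$ has the dependence stated in Proposition 4.5.*

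*Proof.* Part (a) follows from Proposition 4.3. The multipliers are bounded, so we may pass to the limit in (2).

Parts (b) and (d) follow by summing Proposition 4.5 over $T=2^{-j}$, $j\ge1$, with $2T\ge\varepsilon$. The sums are geometric because $n\ge2$.

For (c), note that the preceding proofs use only $|\nabla f|\le L$ and $\|\nabla^2f\|\le L$. They therefore apply to every $f_\xi$ with $|\xi|\le1$, with the same constants. By (b), the part of the solution set with $t\ge\sigma$ has mean length at most $C\sigma^{1-n}$.

For the part with $t\le\sigma$, fix $a$ and let $p$ still refer to the unperturbed objective. The perturbed homotopy equation is

$$V(x,t):=p(x,t)+\eta(t)(x-a)=\xi.$$

Let $T=2^{-j}\sigma$ with $j\ge1$. On $V^{-1}(\mathbb B_\sigma)\cap\{T\le t\le2T\}$ we have $\lambda\le\Lambda$, by Proposition 4.3 applied to $f_\xi$. We also have $|p|\le\sigma+4Rt\le2C_0\sigma$. So this set lies in $Z$ with $\omega=\sigma$.

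On this set $DV=Dp+O(1)$, and hence $JV\lesssim M$. By Theorem 2.1 and Proposition 4.4, the mean over $\xi$ of the length in $\{t\le\sigma\}$ is at most

$$C\sigma^{-n}\sum_{j\ge1}\sigma^{3/4}(2^{-j}\sigma)^{1/4}\le C\sigma^{1-n}.$$

This proves the bound in (c).

For almost every $(a,\xi)\in U\times\mathbb B_{1/2}$, the path therefore exists and has finite length. So $x$ converges, and its limit is a KKT point by (a). Since $\kappa$ does not depend on $f$, we may repeat the argument for countably many translates of $\mathbb B_{1/2}$ that cover $R^n$. □

The map $(a,c)\mapsto(a,\lambda^{(0)})$ is a diffeomorphism, so (a) with $\beta=0$ recovers the path of [8, Theorem 4.5]. The regularity and cone properties of $\{\hat g(\cdot,t)\le0\}$ asserted there follow from (4) and Proposition 3.1(c).

## 5. Sharpness examples and remarks

Both examples have the single constraint $g(x)=(|x|^2-R^2)/2$, with $R\ge3$. Take $U$ to be the open unit ball and $\hat\Omega=\mathbb B_2$. Then (A2)–(A4) hold, and (4) holds with $\kappa=1$.

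Here $\hat g=g+\theta t\beta$. Every solution of (6) with $t<1$ therefore satisfies

$$-\nabla f(x)=\nu(x-a'),\qquad\nu=\lambda+\eta>0,\qquad a'=\eta a/\nu,\quad|a'|<1.\tag{12}$$

Fix a $C^\infty$ function $\zeta:R\to[0,2]$ that equals $2$ on $(-\infty,3]$ and $0$ on $[4,\infty)$.

### 5.1. Lower bounds

In the first example, each coordinate forces the next one to oscillate. This nesting idea is familiar from the Klee–Minty cube and from Nesterov's Chebyshev–Rosenbrock functions [19].

**Example 5.1.** Let $k\ge1$, $\gamma_j=32^{-j}$ and $R=2+20/\gamma_n$. For small $\delta>0$, put

$$f(x)=-\delta^k\Big(\sum_{j=1}^n\gamma_jx_j+\delta\sum_{j=1}^{n-1}\gamma_j\,\zeta(x_{j+1})\sin\frac{x_j}\delta\Big).$$

This function is $C^\infty$. Its derivatives of order at most $k+1$ are bounded on $\mathbb B_{R+1}$, uniformly in $\delta$.

**Proposition 5.2.** *In Example 5.1, let $\delta\le\delta_0(n)$, $|\xi|\le\gamma_n\delta^k/4$ and*

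$$\varepsilon=\frac{\gamma_n\delta^k}{2R(c+2)}.$$

*Let $a\in U$, and let $\theta$ and $\beta$ be as in Theorem 4.6. Every continuous solution path of (6) for $f_\xi$ that starts at $t=1$ and has $t\to0$ contains an initial arc of length at least $(2\pi\delta)^{1-n}$. On this arc $t\ge\varepsilon$, and no point is an $\varepsilon$-KKT point.*

*Proof.* Put $w=-\delta^{-k}\nabla f_\xi$, and read $\zeta(x_{n+1})$ as $0$. For small $\delta$,

$$w_j=\gamma_j\big(1+\zeta(x_{j+1})\cos(x_j/\delta)\big)+r_j,\qquad|r_j|\le\gamma_n/2.$$

Hence $|w_j|\le4\gamma_j$, $|w|\le1$ and $w_n\ge\gamma_n/2$. By (12), $w=\nu'(x-a')$ with $\nu'=\nu/\delta^k>0$.

*The initial arc.* Suppose that $|x|\le R/2$ and $t\le1/2$. Then $\nu\le(c+2)t$ and $\nu\ge\delta^k\gamma_n/(2R)$, so $t\ge\varepsilon$. The path must therefore reach $|x|=R/2$. We take the arc up to the first such point.

On this arc, (2) would give $y|x|\le\varepsilon$, and hence $|\nabla f_\xi|\le2\varepsilon$. This contradicts $w_n\ge\gamma_n/2$, so the arc contains no $\varepsilon$-KKT point.

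At the end of the arc, $\nu'\le1/(R/2-1)=\gamma_n/10$. Thus $w_j\ge\gamma_n/2$ implies $x_j\ge4$, which in turn implies $w_{j-1}\ge\gamma_n/2$. Descending from $j=n$, we find that $x_1\ge4$ there.

*Forced oscillations.* Let $j<n$ and $2\le x_j\le3$. Then $w_j>0$.

- If $\cos(x_j/\delta)=-1$, the inequality $w_j>0$ forces $x_{j+1}>3$.
- If $\cos(x_j/\delta)=1$, then $w_j\ge\gamma_j/2$, so $\nu'\ge\gamma_j/8$. It follows that $x_{j+1}-a'_{j+1}\le32\gamma_{j+1}/\gamma_j=1$, and so $x_{j+1}<2$.

Call a subarc a *$j$-crossing* if $x_j\le2$ at one end and $x_j\ge3$ at the other. Let $N\ge1/(\pi\delta)-1$ be the number of multiples of $\pi\delta$ in $[2,3]$. During a $j$-crossing, $x_j$ takes these values in succession. Each $j$-crossing therefore contains $N-1$ nonoverlapping $(j+1)$-crossings.

The whole arc is a $1$-crossing, so it contains $(N-1)^{n-1}$ nonoverlapping $n$-crossings. Each has length at least one, and $N-1\ge1/(2\pi\delta)$ for small $\delta$. □

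Taking $k=1$ and $\xi=0$ shows that the exponent in Theorem 4.6(b) is optimal. Taking $k=1$ and $\sigma=\gamma_n\delta/4$ does the same for (c). Taking $k\ge2$ and $\xi=0$ does the same for the second bound in (d). In each case, the quantities on which the constant may depend stay bounded as $\delta\to0$.

### 5.2. A path without a limit

Nonconvergent central paths for smooth convex programs were constructed in [20]. The next example shows that, for the SSH, a random starting point does not prevent this behaviour.

**Example 5.3.** Let $n=2$, $K=1+\max|\zeta'|$ and $R=30K$. For $x_1<3$, put

$$u=\frac1{3-x_1},\qquad h=u+\zeta(x_2)\sin u+Kx_2,\qquad f=e^{-h}.$$

Put $f=0$ for $x_1\ge3$. Then $f\in C^\infty$. We claim that $x$ fails to converge along every path given by Theorem 4.6(a).

For $x_1<3$,

$$-\nabla f=f\,\nabla h,\qquad\partial_1h=u^2\big(1+\zeta(x_2)\cos u\big),\qquad1\le\partial_2h\le2K.$$

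A KKT point with $x_1<3$ would have $|x|=R$, with $\nabla h$ a positive multiple of $x$. In particular, $x_2>0$. There are two cases.

- If $x_2\ge4$, then $x_1=x_2u^2/K>0$. Hence $u\ge1/3$ and $x_2\ge R-3$, so $x_1\ge(R-3)/(9K)\ge3$. This is a contradiction.
- If $0<x_2<4$, then $x_1\le-26$. But $|x_1|/x_2=|\partial_1h|/\partial_2h\le3u^2<1$, which is again a contradiction.

So all KKT points have $x_1\ge3$. On the other hand, (12) excludes $x_1\ge3$ on the path, because $\nabla f$ vanishes there. By Theorem 4.6(a), $x_1\to3$, and so $u$ passes through all large multiples of $\pi$.

At large odd multiples, (12) requires $\partial_1h>0$, and hence $x_2>3$. At large even multiples, it gives $x_2-a_2'\le8K/u^2\le1$, and hence $x_2<2$. Thus $x_2$ has no limit and the path has infinite length. The perturbation in Theorem 4.6(c) therefore cannot be omitted.

### 5.3. Remarks

(1) Uniformity in $m$ means that $m$ enters only through the quantities (5). For example, let the constraints describe a regular $m$-gon circumscribed about the unit circle, with unit normals, as in [8, Example 5.1]. Then $R=2$, $r=1/2$ and $\kappa=1/4$ serve for every $m\ge3$.

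(2) For $C^\infty$ data, Theorem 4.6(d) shows that the mean length for the unshifted SSH grows more slowly than every power of $1/\varepsilon$. By Example 5.3, it need not stay bounded.

(3) For $C^{k,1}$ data and a fixed shift, including $\beta=0$, we have shown only that the optimal exponent lies between $(n-1)/k$ and $3(n-1)/(k+2)$. The sharp value in (d) uses the mean over $\beta$.

(4) The theorem bounds length in $(x,t)$. It does not bound the variation of $\lambda$ or the number of Newton steps, which also depends on conditioning. Proposition 5.2 shows that the growth of the exponent with $n$ is inherent in this homotopy, so the bounds are most informative for problems with few variables and many constraints.
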